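# EIP-1559 with Indivisible Transactions: Chaos at Arbitrarily Small Step-Sizes and an $n/\ln n$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Leonardos, Monnot, Reijsbergen, Skoulakis and Piliouras proved that the EIP-1559 base fee converges for small step-sizes and can be Li–Yorke chaotic for large ones. Both results concern a non-atomic approximation of their Poisson market. We examine how much of this picture survives in the Poisson market itself, by following two base fees that face the same transactions. We assume a rational step-size, a sufficiently large block limit $T$, expected arrivals of at least $T$ per block, and a valuation density bounded above and below on a compact interval. Unserved transactions leave the market.

With unit-size transactions, no step-size prevents chaos: almost surely, every two initial base fees with an irrational ratio form a Li–Yorke pair. When sizes are bounded and have a regular density, one extra transaction changes the load of $\Theta(n/\ln n)$ of the next $n$ blocks with high probability. This holds whether the approximation is convergent or chaotic, and the constant in the lower bound does not depend on $T$. The step-size threshold reappears in the mean size of these changes. As $T$ grows, this stays bounded for small step-sizes and diverges for large ones.

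## 1 Introduction

Block space is scarce, and Ethereum rations it by posting a price. Under EIP-1559 [2], each included transaction pays a *base fee*. After every block, the fee is multiplied by a factor between $1-d$ and $1+d$, according to how full the block was. Roughgarden [11] showed that the mechanism has good incentive properties as long as the base fee is not too low, which makes the long-run behavior of the fee important.

Leonardos et al. [8] modeled this behavior by a market with Poisson arrivals, and then replaced the random demand by its mean. For the resulting *non-atomic* map they proved two complementary theorems. It converges globally when the step-size $d$ is below an explicit threshold $d_F$ [8, Theorem 3.6]. For each step-size, some distribution of valuations makes it chaotic in the sense of Li and Yorke [10] (see [8, Theorem 3.12]).

Ferreira et al. [4] allowed finitely many bidders and studied the stability of the expected price update. Leonardos et al. [9] bounded the long-run average block size with or without chaos. For a related rule, Fassman et al. [3] showed that a Poisson market started near equilibrium tracks its non-atomic limit over any fixed horizon.

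Global convergence and Li–Yorke chaos both describe how two trajectories compare over an unbounded horizon. To our knowledge, this comparison has not been made in the random market. We therefore ask: *If two base fees face the same transactions, does a small step-size make them merge? Does a large one keep them apart?* The same questions arise when the history of a chain is replayed with one transaction added.

**Our results.** Under the assumptions of Section 2, and for large block limits, both answers are negative.

First, we take the stochastic model of [8], in which all transactions have unit size. For every rational step-size, however small, almost surely all pairs of initial fees with an irrational ratio are Li–Yorke pairs (Theorem 3.8). So no reduction of $d_F$ yields a theorem that makes trajectories merge in this model.

Second, we let sizes have a density, for instance by perturbing the unit size slightly. The number of blocks among the first $n$ in which two trajectories have different loads is then $\Theta(n/\ln n)$ (Theorem 3.10). The lower bound holds with high probability for all initial ratios outside a discrete set, and its constant does not shrink as the market grows. The upper bound holds almost surely for all pairs at once, even in the chaotic markets of [8].

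Third, in the same setting, we locate the transition. It governs the size of these disagreements, which is a bounded number of transactions for small steps and grows with the market for large steps (Theorem 3.13). For concentrated uniform valuations, the two regimes meet at $d_F$ to first order.

The reason is that the random one-block map has slope exactly one, in logarithmic coordinates, apart from finitely many jumps. Two fees at a tiny distance $\Delta$ keep that distance until a valuation falls between them. This takes time of order $1/\Delta$, and then a whole transaction pushes them apart.

Gorodetski and Kleptsyn [5] identified this mechanism for random double rotations of the circle, and we take the idea from them. They showed, without a rate, that a fixed pair of points is close most of the time although its distance generically does not tend to zero. Their maps include a uniform random rotation, which makes the distance a slowed-down random walk. Here the fee is never re-randomized and the distance is not a Markov chain. Steering a distance by an irrational rotation, as in Lemma 3.6, also appears in Volk [12]. Intermittent two-point motion is studied in [6, 7] for other random maps, at parameters where the Lyapunov exponent vanishes.

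## 2 Model

We describe the random market first, then the comparison of two trajectories, and finally the approximation studied in [8].

### 2.1 The Fee Market and Its Users

Blocks have an integer limit $T$ and target $T/2$. We make the following assumptions throughout.

- The step-size $d\in(0,1)$ is rational. Ethereum uses $d=1/8$.
- Before each block, independently, a Poisson number of transactions with mean $\lambda T$ arrives, where $\lambda\ge1$. As in the analysis of [8], users bid truthfully and leave if they are not included.
- Valuations, net of the miner's tip, are i.i.d. Their logarithms have a density $f$ supported on $[\ell,u]$, with $0<f_-\le f\le f_+$ there.
- Sizes are i.i.d. with mean one, independent of the valuations, and at most $\bar\gamma$. They are either *unit*, meaning equal to one, or *smooth*. Smooth sizes have a density $\varphi\le\varphi_+$ that is bounded away from zero on some interval $(\gamma_1,\gamma_2)$.

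Let $G_t(x)$ be the total size of the arrivals for block $t$ with log-valuation at least $x$. Write $x_t=\ln b_t$, where the base fee $b_t$ is a positive real number. The *load* of block $t$ and the update are

$$
g_t=\min\{T,G_t(x_t)\},\qquad x_{t+1}=x_t+a(g_t),\qquad a(g)=\ln\Big(1-d+\frac{2dg}{T}\Big).
$$

With unit sizes this is the process of [8, Lemma 3.1]. With smooth sizes, the formula treats an oversubscribed block as exactly full.

Put $\alpha=a(T)$, $\beta=-a(0)$ and $A=\alpha+\beta$, so that $0<\alpha<\beta$. The function $a$ is concave, and on $[0,T]$

$$
\theta_-\le Ta'\le\theta_+,\qquad\text{where }\ \theta_\pm=\frac{2d}{1\mp d}.
$$

We also write $j(g)=a(g)-a(0)$.

The *market* consists of $d$, $\lambda$, $f$ and the size distribution. Positive constants $c,C$ depend only on the market and may change from line to line. Constants $c_T,C_T$ may also depend on $T$. We always assume that $T$ exceeds a constant determined by the market, and in particular that $T>2\bar\gamma$.

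### 2.2 Two Trajectories

Let $x_t$ and $y_t$ be driven by the same arrivals, with loads $g_t$ and $h_t$. We call these logarithms *fees* too. Their *gap* is $\Delta_t=|x_t-y_t|$. Block $t$ is a *disagreement* if $g_t\ne h_t$. We study

$$
N_n=\#\{t<n:g_t\neq h_t\},\qquad W_n=\sum_{t<n}|g_t-h_t|.
$$

Let $\mathcal F_t$ be generated by the arrivals for blocks before $t$. A transaction is *marginal* if it can pay the lower fee but not the higher one. Let $\Gamma_t$ be the total size of the marginal transactions, and let $S_t=G_t(\max\{x_t,y_t\})$. Given $\mathcal F_t$, these are independent compound Poisson variables, and

$$
\Delta_{t+1}=|\Delta_t-J_t|,\qquad J_t=a\big(T\wedge(S_t+\Gamma_t)\big)-a(T\wedge S_t)\in[0,A]. \tag{1}
$$

In particular, $\Delta_{t+1}\le\max\{\Delta_t,A\}$. Block $t$ is a disagreement exactly when $S_t<T$ and $\Gamma_t>0$.

### 2.3 The Non-Atomic Approximation

Let $q(x)=\mathbb E\,G_t(x)/T$. The map analyzed in [8] is, in our coordinates,

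$$
\Phi(x)=x+a\big(T\min\{1,q(x)\}\big).
$$

It is Lipschitz and does not depend on $T$. Since $G_t(x)/T$ has variance at most $C/T$, for each fixed $m$ we have

$$
\max_{t\le m}|x_t-\Phi^t(x_0)|\to0\quad\text{in probability as }T\to\infty,\text{ uniformly in }x_0. \tag{2}
$$

Our results concern the opposite order of limits, in which time tends to infinity first.

## 3 Analysis

### 3.1 Preliminaries

The lemmas of this subsection hold for both unit and smooth sizes.

**Lemma 3.1.**

(i) *Let $\xi,\zeta>0$ have an irrational ratio. If $w_{n+1}=w_n+\xi$ for $w_n<0$ and $w_{n+1}=w_n-\zeta$ for $w_n\ge0$, then $\inf_n|w_n|=0$.*

(ii) *The ratios $\alpha/\beta$ and $j(1)/j(2)$ are irrational.*

*Proof.* (i) The sequence enters $[-\zeta,\xi)$, where the recursion is an irrational rotation of a circle of length $\xi+\zeta$.

(ii) Write $d=r/s$ in lowest terms. If $\alpha/\beta$ were rational, then $(s+r)^i(s-r)^k=s^{i+k}$ for some positive integers $i,k$. This is impossible, since $s\ge2$ is coprime to $s\pm r$.

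Now write $2d/(T(1-d))=r/s$ in lowest terms, so that $j(g)=\ln(1+gr/s)$. A rational $j(1)/j(2)$ would give $(s+r)^is^k=(s+2r)^ks^i$. This is impossible, since $s+r\ge2$ is coprime to both $s$ and $s+2r$. ∎

An event depending on $n$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly over initial fees in any bounded set. Here $T$ is fixed.

**Lemma 3.2.** *Let $X_t\in[0,1]$ be $\mathcal F_{t+m}$-measurable, where $1\le m\le n^{1/10}$. Then w.o.p.*

$$
\Big|\sum_{t<n}\big(X_t-\mathbb E[X_t\mid\mathcal F_t]\big)\Big|\le n^{2/3}.
$$

*Proof.* The terms in each residue class modulo $m$ are martingale differences. By Azuma's inequality, their sum exceeds $n^{2/3}/m$ in absolute value with probability at most $2\exp(-n^{2/15}/2)$. ∎

Next, we show that the fee regularly visits prices at which blocks are unlikely to be full or empty. Let $K=[\ell-2A,u+2A]$.

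**Lemma 3.3.** *There are an integer $m_0$ and a compact interval $I\subset\{0<q<1\}$, both independent of $T$, with the following properties. Call a time $t$ good if $x_t\in I$.*

(i) *As $T\to\infty$, the probability that some $t<m_0$ is good tends to one, uniformly over $x_0\in K$.*

(ii) *For a constant $c_0>0$ independent of $T$, w.o.p. at least $c_0n$ of the times $t<n$ are good.*

*Proof.* (i) Since $\lambda\ge1$, the set $\{0<q<1\}$ is an open subinterval of $(\ell,u)$. An orbit of $\Phi$ that avoids it moves by $+\alpha$ on its left and by $-\beta$ on its right. This contradicts Lemma 3.1, applied around its midpoint. By continuity and compactness, there is a compact subinterval that every orbit from $K$ visits before some common time $m_0$. Enlarge it slightly to obtain $I$, and apply (2).

(ii) Let $V_t=\operatorname{dist}(x_t,[\ell,u])$, so that $|V_{t+1}-V_t|\le\beta$. Above $K$, it falls by $\beta$. Below $K$, it falls by $a(T\wedge G_t(\ell))$, whose mean tends to $\alpha$ as $T\to\infty$. So its drift outside $K$ is at most $-\alpha/2$.

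Let $\nu$ count the visits to $K$ before time $n$. Lemma 3.2, applied to the rescaled increments, gives w.o.p.

$$
-V_0\le V_n-V_0\le\beta\nu-\tfrac{\alpha}{2}(n-\nu)+2\beta n^{2/3}.
$$

Hence $\nu\ge cn$. Now let $X_t$ indicate that $[t,t+m_0)$ contains a good time. By (i) and Lemma 3.2, w.o.p. $\sum_{t<n}X_t\ge\nu/2-n^{2/3}$. Each good time is counted at most $m_0$ times. ∎

The last preliminary lets us treat many initial conditions at once.

**Lemma 3.4.** *Fix $T$.*

(i) *Suppose that an open set of pairs is reached with positive probability from each pair in a compact set. Then there are $m$ and $p>0$ such that, from each of these pairs, it is reached within $m$ steps with probability at least $p$.*

(ii) *Let $R$ be a positive integer. Almost surely, for all large $n$, every $x_0\in[-R,R]$ has the same first $n$ loads as some point of the grid $n^{-4}\mathbb Z\cap[-R,R]$ within distance $n^{-4}$ of it.*

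*Proof.* (i) From a given pair, almost surely no log-valuation ever equals a current fee. All sufficiently close pairs then have the same first $m$ loads. By Fatou's lemma, the probability of reaching the open set within $m$ steps is lower semicontinuous in the initial pair. The sets on which it exceeds $1/m$ thus form an increasing open cover of the compact set.

(ii) Consider a cell between consecutive grid points. Its image at any time is a finite union of translates of disjoint subintervals, so it has measure at most $n^{-4}$. Call an arrival a *hit* if its log-valuation lies in the current image. Given the past, the number of hits in a block is Poisson with mean at most $\lambda Tf_+n^{-4}$. Hence two or more hits occur in $n$ blocks with probability $O(n^{-6})$.

There are $2Rn^4$ cells. By Borel–Cantelli, for all large $n$ each has at most one hit. Such a cell splits into at most two intervals on which the first $n$ loads are constant, and each contains an endpoint of the cell. ∎

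### 3.2 Chaos at Every Rational Step-Size

**Definition 3.5.** Fix a realization of the arrivals. Two initial base fees form a *Li–Yorke pair* if their trajectories satisfy

$$
\liminf_{t\to\infty}|b_t-b'_t|=0<\limsup_{t\to\infty}|b_t-b'_t|.
$$

A set is *scrambled* if any two distinct elements form such a pair. By *chaos* we mean the existence of an uncountable scrambled set. The additional requirement of periodic points in [8, 10] does not apply when the map changes randomly at each step.

We first show that suitable arrivals can steer the gap. For smooth sizes, let $\mathcal J=(j(\gamma_1),j(\gamma_2))$. Let $O$ be the open set of pairs whose higher fee lies in $((\ell+u)/2,u)$ and whose gap lies in the open middle third of $\mathcal J$. From $O$, a single transaction can nearly close the gap.

**Lemma 3.6.** *For every $\varepsilon>0$, the set $\{\Delta<\varepsilon\}$ is reached with positive probability from every pair. With smooth sizes, $O$ is reached with positive probability from every pair of distinct fees.*

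*Proof.* We use two moves, each of positive probability.

*Repositioning.* While the higher fee is at least $u$, take a block with no arrivals. While it is at most $(\ell+u)/2$, take a block with $G_t((\ell+u)/2)\ge T$. Both fees move by $-\beta$ in the first case and by $+\alpha$ in the second. By Lemma 3.1, the higher fee enters $((\ell+u)/2,u)$ after finitely many blocks. The gap is unchanged.

*Jumping.* After repositioning, if $\Delta>0$, take a block whose only arrivals are marginal and have total size $\gamma\le T$. The lower fee then gains $j(\gamma)$ on the higher one.

With unit sizes, jump by $j(1)$ when $x<y$ and by $j(2)$ when $x>y$. By Lemma 3.1, $x-y$ enters $(-\varepsilon,\varepsilon)$.

With smooth sizes and $\Delta_0>0$, use instead two numbers $\xi,\zeta\in\mathcal J$ such that $\Delta_0,\xi,\zeta$ are linearly independent over $\mathbb Q$. After finitely many jumps, $x-y$ enters $(-\varepsilon,\varepsilon)$ without having vanished. The same holds for all sufficiently close jump lengths, which have positive probability. For small $\varepsilon$, one more jump of length near the midpoint of $\mathcal J$, followed by repositioning, reaches $O$. ∎

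**Lemma 3.7.** *With unit or smooth sizes, almost surely every pair of initial fees satisfies $\liminf_t\Delta_t=0$.*

*Proof.* Fix an integer $R$ and a rational $\varepsilon>0$. A pair that starts in $[-R,R]^2$ lies, at every good time, in the compact set $\{x\in I,\ \Delta\le2R+A\}$. By Lemmas 3.6 and 3.4(i), it then reaches $\{\Delta<\varepsilon\}$ within $m$ steps with probability at least $p$.

Lemmas 3.3(ii) and 3.2 show that w.o.p. $\Delta_t<\varepsilon$ for at least $c'n$ times $t<n$, where $c'=pc_0/(2m+2)$. By Borel–Cantelli, for all large $n$ this holds for all $O(n^8)$ pairs of grid points. By Lemma 3.4(ii), it then holds for every pair in $[-R,R]^2$, with $\varepsilon+2n^{-4}$ in place of $\varepsilon$. Intersect over $R$ and $\varepsilon$. ∎

**Theorem 3.8.** *Fix a market with unit sizes, and let $T$ be sufficiently large. Almost surely, any two trajectories either coincide from some time on or form a Li–Yorke pair. In particular, every two initial base fees with an irrational ratio form a Li–Yorke pair, and there is a scrambled set of the cardinality of the continuum.*

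*Proof.* Work on the event of Lemma 3.7, and take two trajectories that never coincide. Since $x_t\le\max\{x_0,u+\alpha\}$, and similarly for $y_t$, we have $\liminf|b_t-b_t'|=0$.

The gap is always positive and has lower limit zero, so there are infinitely many disagreements. At each of them the loads differ by at least one. Thus $J_t\ge\theta_-/T$, and (1) gives $\max\{\Delta_t,\Delta_{t+1}\}\ge\theta_-/(2T)$. Since a marginal transaction exists, the higher fee is at least $\ell-\beta$ at both times. Therefore

$$
\limsup_t|b_t-b_t'|\ge e^{\ell-\beta}\big(1-e^{-\theta_-/(2T)}\big)>0.
$$

All update factors $1-d+2dg/T$ are rational, so an irrational ratio never becomes one. One representative from each class of $\mathbb R_{>0}/\mathbb Q_{>0}$ gives the scrambled set. ∎

### 3.3 The Frequency of Disagreements

From now on sizes are smooth. Call a disagreement *proper* unless one block is full and the other is empty. An improper disagreement has $J_t=A$. Hence

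$$
\rho_t=\operatorname{dist}(\Delta_t,A\mathbb Z)\le\Delta_t
$$

changes only at proper disagreements. The next lemma says that these cannot aim precisely, whatever the current fees and the block limit.

**Lemma 3.9.** *Given $\mathcal F_t$ and that block $t$ is a proper disagreement, $TJ_t$ has a density bounded by $C$. Consequently, under the same conditioning, $\mathbb P(T\rho_{t+1}\le\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$.*

*Proof.* Let $Y$ be the sum of a Poisson number of sizes, with mean $\Lambda\in(0,\lambda T]$, and let $p_Y$ be its density on $(0,\infty)$. We claim that

$$
p_Y(s)\le C\,\mathbb P(0<Y<T)\qquad\text{for }0<s<T. \tag{3}
$$

On $\{Y>0\}$, let $Y'$ be $Y$ without its first summand. For $s<T/2$, we use $\bar\gamma<T/2$ to get

$$
p_Y(s)=\mathbb E[\varphi(s-Y');Y>0]\le\varphi_+\mathbb P(Y>0,\ Y'\le s)\le\varphi_+\mathbb P(0<Y<T).
$$

For $s\ge T/2$, we use the Poisson identity $\mathbb E[Y\chi(Y)]=\Lambda\,\mathbb E[\gamma\,\chi(Y+\gamma)]$, where $\chi\ge0$ is measurable and $\gamma$ is an independent size. It gives

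$$
s\,p_Y(s)=\Lambda\,\mathbb E[(s-Y)\varphi(s-Y)]\le\lambda T\bar\gamma\varphi_+\,\mathbb P(s-\bar\gamma\le Y<s).
$$

Since $s-\bar\gamma>0$, this proves (3).

Drop the time index. A proper disagreement is the disjoint union of two events.

- On $\{S=0,\ 0<\Gamma<T\}$, we have $J=j(\Gamma)$. Given this event, $\Gamma$ has density at most $C$ by (3).
- On $\{0<S<T,\ \Gamma>0\}$, the jump $J$ equals $a(T)-a(S)$ or $a(S+\Gamma)-a(S)$. Given this event, $S$ and $\Gamma$ are independent, with densities at most $C$ and $\varphi_+$.

Let $B$ be a Borel set. Since $Ta'\ge\theta_-$, the condition $TJ\in B$ confines one variable in each of the three formulas to a set of measure at most $|B|/\theta_-$. That variable is $\Gamma$, $S$, and $\Gamma$ with $S$ fixed, respectively. So the conditional probability of $TJ\in B$ is at most $C|B|$.

Finally, the values of $TJ\in[0,TA]$ that give $T\rho_{t+1}\le\varepsilon$ have measure at most $2\varepsilon$. ∎

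**Theorem 3.10.** *Fix a market with smooth sizes. There is $c>0$, independent of $T$, such that the following hold for all sufficiently large $T$.*

(i) *If $\Delta_0\notin A\mathbb Z$, then $\mathbb P(N_n\ge cn/\ln n)\to1$ as $n\to\infty$.*

(ii) *For some $C_T<\infty$, almost surely every pair of initial fees satisfies $\limsup_n N_n\ln n/n\le C_T$.*

*Proof of (i).* We first show that at every good time

$$
\mathbb P(\text{block $t$ is a proper disagreement}\mid\mathcal F_t)\ge c\min\{1,T\rho_t\}. \tag{4}
$$

Let $B$ be the part of the segment between $x_t$ and $y_t$ within distance $1/T$ of $x_t$. For large $T$, it lies in $(\ell,u)$. The number of log-valuations in $B$ is Poisson with mean between $\lambda f_-\min\{1,T\Delta_t\}$ and $\lambda f_+$. So it equals one with probability at least $c\min\{1,T\Delta_t\}$.

The contribution to $G_t(x_t)$ from outside $B$ is independent of this number. As $q$ is bounded away from $0$ and $1$ on $I$, Chebyshev's inequality puts this contribution in $(0,T-\bar\gamma)$ with probability at least $1/2$. When both events occur, $0<g_t<T$ and $h_t\ne g_t$. This proves (4).

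Let $\tau_1<\tau_2<\cdots$ be the times of proper disagreements. We have $\rho_0>0$, and by Lemma 3.9 almost surely $\rho_t$ never vanishes. Good times recur forever, so (4) shows that all $\tau_i$ are finite. Let $Y_0$ count the good times in $[0,\tau_1]$, and let $Y_i$ count those in $(\tau_i,\tau_{i+1}]$.

Let $\mathcal H_i$ be generated by $\tau_i$ and the arrivals for blocks before $\tau_i$. Then $Y_0,\dots,Y_{i-1}$ are $\mathcal H_i$-measurable. For integers $i,s\ge1$, (4) and Lemma 3.9 give

$$
\mathbb P(Y_i>s\mid\mathcal H_i)\le\mathbb E\big[e^{-cs\min\{1,T\rho_{\tau_i+1}\}}\mid\mathcal H_i\big]\le e^{-cs}+\frac{C}{cs}\le\frac{C_1}{s},
$$

with $C_1$ independent of $T$. For large $n$, the variable $Y_i\wedge n$ therefore has conditional mean at most $2C_1\ln n$ and conditional second moment at most $Cn$.

Take $k=\lfloor c_0n/(4C_1\ln n)\rfloor$. The probability that one of $Y_1,\dots,Y_k$ exceeds $n$ is at most $C_1k/n=o(1)$. The conditional means of their truncations sum to at most $c_0n/2$. The centered sum is a martingale of variance at most $Ckn=o(n^2)$. Since $Y_0$ is finite, $Y_0+\dots+Y_k<c_0n$ with probability tending to one.

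By Lemma 3.3(ii), w.o.p. there are at least $c_0n$ good times before $n$. When both events hold, $\tau_{k+1}<n$, and so $N_n>k$. ∎

*Proof of (ii).* We show that disagreements generate quiet stretches at order $\ln n$ different scales, and that each scale uses time proportional to $N_n$.

Suppose first that $\Delta_0\le2A$. By Lemma 3.9, choose $\delta\in(0,A/2]$, depending on $T$, so that a proper disagreement leaves a gap of at least $\delta$ with conditional probability at least $1/2$. An improper one has $\max\{\Delta_t,\Delta_{t+1}\}\ge A/2$.

Let $\mathcal C$ be the compact set of pairs with $\delta\le\Delta\le2A$ and both fees within $3A$ of $[\ell,u]$. A disagreement requires a log-valuation between the two fees. Hence

$$
\mathbb P(\text{the pair is in $\mathcal C$ at time $t$ or $t+1$}\mid\mathcal F_t)\ge\tfrac12\,\mathbb P(g_t\neq h_t\mid\mathcal F_t). \tag{5}
$$

By Lemmas 3.6 and 3.4(i), from $\mathcal C$ the pair reaches $O$ within some number $m$ of steps with probability at least $c_T$.

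Let $\varepsilon\le\min\{1,|\mathcal J|/3\}$ be a power of $1/2$. An *$\varepsilon$-lull* is a run of $1/\varepsilon$ blocks that starts immediately after a disagreement, contains no disagreement, and has gap in $(\varepsilon/2,\varepsilon]$. Distinct lulls are disjoint, whether or not they have the same $\varepsilon$.

From $O$, with probability at least $c_T\varepsilon$, the only arrival is a marginal transaction whose size $\gamma$ satisfies $j(\gamma)-\Delta\in(\varepsilon/2,\varepsilon]$. The next $1/\varepsilon$ blocks then have no marginal transaction with probability at least $e^{-\lambda Tf_+}$. Let $X_t$ indicate that an $\varepsilon$-lull starts in $(t,t+m+2]$. With (5), we obtain

$$
\mathbb E[X_t\mid\mathcal F_t]\ge c_T\,\varepsilon\,\mathbb P(g_t\ne h_t\mid\mathcal F_t),
$$

where we may take $c_T\le1$.

For $\varepsilon\ge n^{-1/20}$ and large $n$, apply Lemma 3.2 to $X_t$ and to the indicators of disagreement. This gives $\sum_{t<n}X_t\ge c_T\varepsilon N_n-2n^{2/3}$ w.o.p. Each lull is counted at most $m+2$ times, has length $1/\varepsilon$, and ends before time $2n$. There are at least $(\ln n)/20$ admissible values of $\varepsilon$. By disjointness, w.o.p.

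$$
\frac{\ln n}{20}\cdot\frac{c_TN_n-2n^{3/4}}{m+2}\le2n.
$$

Thus $N_n\le C_Tn/\ln n$ w.o.p., with $C_T$ independent of the initial pair.

Borel–Cantelli over pairs of grid points, together with Lemma 3.4(ii), now proves (ii) simultaneously for all pairs with $\Delta_0\le A$. The same holds for the process restarted at any fixed time, and hence at all times at once. By Lemma 3.7, every pair eventually has gap at most $A$. ∎

**Example 3.11.** Take two copies of a chain, and add one eligible transaction to a block of one copy. If that block was neither empty nor full, the next gap lies in $(0,A)$. With high probability, the transaction then changes the load of $\Theta(n/\ln n)$ of the next $n$ blocks. This includes $\lambda=1$ and $d<d_F$, where both non-atomic trajectories converge to the same fee.

At the other extreme, take the uniform valuations of [8, Theorem 3.12]. The non-atomic map has a fixed point and an orbit of period two, whose loads differ in every block. With smooth sizes, almost surely no two trajectories of the random market disagree in a positive fraction of blocks.

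### 3.4 The Threshold and the Size of Disagreements

Theorems 3.8 and 3.10 do not distinguish small from large step-sizes. The difference shows in $\mathbb EW_n/\mathbb EN_n$, the mean size of a disagreement in units of the average transaction. Put

$$
\kappa_\pm=\lambda f_\pm\theta_\pm=\frac{2d\lambda f_\pm}{1\mp d},\qquad Z_t=T\Delta_t.
$$

On $\{0<q<1\}$, the slope of $\Phi$ lies between $1-\kappa_+$ and $1-\kappa_-$. We first show that when $\kappa_->2$, a gap comparable to the effect of one transaction is amplified.

**Lemma 3.12.** *Suppose that $\kappa_->2$. For all $\delta,M>0$ there is $m$ such that, for all sufficiently large $T$, every pair with $x_0\in I$ and $Z_0\ge\delta$ satisfies $\mathbb EW_m\ge Mm$.*

*Proof.* Let $\sigma=\kappa_-/2>1$. Choose $k\ge1$ with $(\sigma^k-1)\delta/\theta_+\ge2Mkm_0$. Put $m=km_0$ and $Z^*=2Mm/(\lambda f_-)$. Below, $o(1)$ refers to $T\to\infty$, uniformly over the initial pairs considered and over $t\le m$.

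Suppose that $Z_0\ge Z^*$. Let $\Gamma^*$ be the total size of the marginal transactions with log-valuation within $Z^*/T$ of $x_0$. It has mean at least $2Mm$ and a second moment bounded in $T$. With probability $1-o(1)$ we have $G_0(x_0)+\Gamma^*\le T$, and then $|g_0-h_0|\ge\Gamma^*$. So $\mathbb EW_m\ge2Mm-o(1)$.

Now suppose that $\delta\le Z_0\le Z^*$. We have $Z_{t+1}\le Z_t+\theta_+\Gamma_t$ and $\mathbb E[\Gamma_t^2\mid\mathcal F_t]\le C(Z_t^2+Z_t)$. Hence $Z_t$ and $\Gamma_t$ are bounded in $L^2$ for $t\le m$, uniformly in $T$.

*Step 1: boundary effects are unlikely.* By the central limit theorem, a compound Poisson sum $Y$ of sizes satisfies, for each fixed $B$,

$$
\sup_z\mathbb P(z\le Y\le z+B)\to0\qquad\text{as }\mathbb EY\to\infty. \tag{6}
$$

We claim that $\sup_z\mathbb P(|x_t-z|\le B/T)=o(1)$ for each $B$ and each $1\le t\le m$. For $t=1$ this follows from (6), since $x_0\in I$ and block $0$ is full or empty with probability $o(1)$.

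For the induction step, fix $B'$. If $|x_{t+1}-z|\le B/T$, then one of the following holds.

- Block $t$ is empty or full, and $x_t$ is within $B/T$ of $z+\beta$ or of $z-\alpha$.
- The fee $x_t$ is within $B'/T$ of $u$.
- We have $x_t<u-B'/T$, and $G_t(x_t)$ lies in an $\mathcal F_t$-measurable interval of length $2B/\theta_-$.

The first two events have probability $o(1)$ by induction. In the third, $G_t(x_t)$ has conditional mean at least $\lambda f_-B'$. Letting $T\to\infty$ and then $B'\to\infty$ proves the claim, by (6).

Let $E_t$ be the event that the closed segment between the two fees contains $\ell$ or $u$. Since $Z_t$ is tight, the claim gives $\mathbb P(E_t)=o(1)$. For $t=0$, this follows from $x_0\in I$.

We also have $\mathbb P(S_t<T<S_t+\Gamma_t)=o(1)$. Indeed, $\Gamma_t$ is tight, and $\mathbb P(T-B<S_t<T\mid\mathcal F_t)=o(1)$ for each $B$. The latter follows from Chebyshev's inequality when the conditional mean of $S_t$ is at most $T/2$, and from (6) otherwise.

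*Step 2: the gap grows.* Outside $E_t$, the segment is either disjoint from $[\ell,u]$ or contained in it. In the first case, $Z_{t+1}=Z_t$ and $t$ is not good. In the second, $\theta_-\mathbb E[\Gamma_t\mid\mathcal F_t]\ge\kappa_-Z_t$, and (1) gives

$$
Z_{t+1}\ge Z_t\mathbf 1_{\{S_t\ge T\}}+(\theta_-\Gamma_t-Z_t)\mathbf 1_{\{S_t<T\}}-\theta_-\Gamma_t\mathbf 1_{\{S_t<T<S_t+\Gamma_t\}}.
$$

By conditional independence, the first two terms have conditional mean at least $Z_t\big(1+(\kappa_--2)\mathbb P(S_t<T\mid\mathcal F_t)\big)$. At a good time, this probability is at least $1/2$. Step 1 and the Cauchy–Schwarz inequality now give

$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge\sigma^{\mathbf 1\{t\text{ is good}\}}Z_t-e_t,\qquad e_t\ge0,\quad\mathbb Ee_t=o(1).
$$

Let $\nu$ count the good times before $m$. Iterating yields $\mathbb E[\sigma^{-\nu}Z_m]\ge Z_0-o(1)$.

The map $\Phi$ preserves $[\ell-\beta,u+\beta]$. So by (2), with probability $1-o(1)$, $x_t$ stays in $K$ up to time $m$. Lemma 3.3(i), applied at times $0,m_0,\dots,(k-1)m_0$, gives $\mathbb P(\nu<k)=o(1)$. As $Z_m$ is bounded in $L^2$, we conclude that $\mathbb EZ_m\ge\sigma^kZ_0-o(1)$.

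Finally, $\theta_+W_m\ge Z_m-Z_0$, so $\mathbb EW_m\ge2Mm-o(1)$. ∎

**Theorem 3.13.** *Fix a market with smooth sizes, and let $0<\Delta_0<A$.*

(i) *If $\kappa_+<2$, there are $c,C>0$, independent of $T$, such that for every sufficiently large $T$ we have $c\le\mathbb EW_n/\mathbb EN_n\le C$ for all large $n$.*

(ii) *If $\kappa_->2$, then $\displaystyle\lim_{T\to\infty}\ \liminf_{n\to\infty}\ \mathbb EW_n/\mathbb EN_n=\infty$.*

*Proof.* In both parts, $\mathbb EN_n\to\infty$ by Theorem 3.10(i). Write $D_t=|g_t-h_t|$, so that $\theta_-D_t\le TJ_t\le\theta_+D_t$.

(i) By Lemma 3.9, a proper disagreement has $D_t\ge c$ with conditional probability at least $1/2$. An improper one has $D_t=T$. This gives the lower bound.

For the upper bound, condition on $\mathcal F_t$ and drop the time index. Let $\mu=\mathbb E\Gamma\le\lambda f_+Z$. Given $S$, we have $TJ=\psi(\Gamma)$, where

$$
\psi(s)=T\big(a(T\wedge(S+s))-a(T\wedge S)\big)
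$$

is concave and nondecreasing, with $\psi(0)=0$. For $\mu>0$ it follows that

$$
\min\{1,\Gamma/\mu\}\,\psi(\mu)\le\psi(\Gamma)\le\max\{1,\Gamma/\mu\}\,\psi(\mu),\qquad\psi(\mu)\le\theta_+\mu\le\kappa_+Z.
$$

The variable $\Gamma/\mu$ has mean one and variance at most $\bar\gamma/\mu$. Fix $\kappa'\in(\kappa_+,2)$. There is then $\mu_0$, independent of $T$, such that $\mathbb E\psi(\Gamma)^2\le\kappa'Z\,\mathbb E\psi(\Gamma)$ whenever $\mu\ge\mu_0$. In that case $Z\ge\mu_0/(\lambda f_+)$, and

$$
\mathbb E[Z_{t+1}^2-Z_t^2]=\mathbb E[\psi(\Gamma)^2-2Z\psi(\Gamma)]\le-(2-\kappa')Z\,\mathbb E\psi(\Gamma)\le-c\,\mathbb ED.
$$

If $\mu<\mu_0$, we use $\mathbb P(D>0)=\mathbb P(S<T)(1-e^{-\mu})$ to get

$$
\mathbb E[Z_{t+1}^2-Z_t^2]+c\,\mathbb ED\le\mathbb P(S<T)\,\mathbb E[\theta_+^2\Gamma^2+c\Gamma]\le C\,\mathbb P(D>0).
$$

Summing over $t<n$ gives $c\,\mathbb EW_n\le Z_0^2+C\,\mathbb EN_n$, which proves (i).

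(ii) The gap never exceeds $A$, so a disagreement at time $t$ implies $x_{t+1}\in K$. Condition on $\mathcal F_t$ and on block $t$ being a proper disagreement. By Lemma 3.9, the probability that some proper disagreement in $[t,t+m_0]$ leaves $T\rho<\delta$ is at most $C(m_0+1)\delta$. Choose $\delta$, independently of $T$, to make this at most $1/4$.

Together with Lemma 3.3(i), this shows that with probability at least $1/2$ the interval $(t,t+m_0]$ contains a good time $s$ with $Z_s\ge\delta$. Let $P_n$ count the proper disagreements before time $n$. The expected number of such times $s<n+m_0$ is then at least $\mathbb EP_n/(2m_0)$.

Fix $M$, take $m$ and $T$ as in Lemma 3.12, and apply that lemma at each such time. Every block is counted at most $m$ times, so

$$
\mathbb EW_n+(m_0+m)T\ \ge\ \mathbb EW_{n+m_0+m}\ \ge\ \frac{M}{2m_0}\,\mathbb EP_n.
$$

Improper disagreements give $W_n\ge T(N_n-P_n)$. Hence, as $n\to\infty$,

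$$
\mathbb EN_n\le\Big(\frac{2m_0}{M}+\frac1T\Big)\mathbb EW_n+O(1).
$$

Since $M$ is arbitrary, (ii) follows. ∎

**Example 3.14.** Let $\lambda=1$, and let valuations be uniform on $[1-w/2,1+w/2]$ with $w<2/5$. Then $f_\pm=(1\pm w/2)/w$. The mean size of a disagreement stays bounded in $T$ if $d<w/(1+3w/2)$, and it diverges if $d>w/(1-3w/2)$.

For this family, the threshold of [8, Example 3.7] is $d_F=w(4+w)/(2+w)^2$. All three quantities equal $w+O(w^2)$. So for concentrated valuations, $d_F$ locates the transition in the random market to first order, and it cannot be raised by any constant factor.

## 4 Conclusions

In large Poisson markets that satisfy our assumptions, a small step-size does not make base fee trajectories merge. With unit sizes, chaos is present at every rational step-size. With smooth sizes, two trajectories disagree in order $n/\ln n$ of $n$ blocks on both sides of the threshold of [8]. What a small step-size does guarantee is that these disagreements involve a bounded number of transactions on average.

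The rate for exactly unit sizes remains open, because the gap then moves in a countable set and Lemma 3.9 fails. We have also not determined how the best constant in the upper bound depends on $T$. Finally, our model has real-valued fees and no backlog. Integer rounding, and patient users as studied in [1], would each require a separate analysis.

## References

[1] M. Babaioff and N. Nisan. On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031, 2025.

[2] V. Buterin, E. Conner, R. Dudley, M. Slipper, I. Norden, and A. Bakhta. EIP-1559: Fee market change for ETH 1.0 chain. Ethereum Improvement Proposals, 2019.

[3] E. Fassman, M. Kelkar, B. Marsh, and K. Wu. Bandwidth fee mechanisms for certified transaction dissemination. arXiv:2610.00697, 2026.

[4] M. V. X. Ferreira, D. J. Moroz, D. C. Parkes, and M. Stern. Dynamic posted-price mechanisms for the blockchain transaction fee market. arXiv:2103.14144, 2021.

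[5] A. Gorodetski and V. Kleptsyn. Synchronization properties of random piecewise isometries. *Communications in Mathematical Physics*, 2016. arXiv:1408.1140.

[6] V. P. H. Goverse, A. J. Homburg, and J. S. W. Lamb. Intermittent two-point dynamics at the transition to chaos for random circle endomorphisms. arXiv:2503.08244, 2025.

[7] A. J. Homburg and C. Kalle. Iterated function systems of affine expanding and contracting maps on the unit interval. arXiv:2207.09987, 2022.

[8] S. Leonardos, B. Monnot, D. Reijsbergen, S. Skoulakis, and G. Piliouras. Dynamical analysis of the EIP-1559 Ethereum fee market. arXiv:2102.10567, 2021.

[9] S. Leonardos, D. Reijsbergen, B. Monnot, and G. Piliouras. Optimality despite chaos in fee markets. arXiv:2212.07175, 2022.

[10] T.-Y. Li and J. A. Yorke. Period three implies chaos. *The American Mathematical Monthly*, 82(10):985–992, 1975.

[11] T. Roughgarden. Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854, 2020.

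[12] D. Volk. Attractors of piecewise translation maps. arXiv:1708.03780, 2017.
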